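\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\mm}{{\mathfrak m}}
\newcommand{\nn}{{\mathfrak n}}
\DeclareMathOperator{\val}{val}
\begin{document}

\title{Finite mixed saddle representations of positively homogeneous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite mixed saddle representations of p.h. functions}
\institute{}
\maketitle

\begin{abstract}
A positively homogeneous function has a finite mixed saddle representation if it is the value, in mixed strategies, of a matrix game whose payoffs are linear functions. Such a function is piecewise rational. We prove that a piecewise rational positively homogeneous function of at most four variables has such a representation if and only if all its iterated difference quotients extend continuously, and if and only if it has such a representation along every arc. Hence representability is decidable in these dimensions. For five or more variables both criteria fail. In every dimension, the linear functions of a representation can be taken from any open convex set containing the Clarke subdifferential at the origin. As an application we characterize the Shapley operators of finite payment-free stochastic games with positive transition probabilities and at most five states.
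\keywords{Positively homogeneous functions \and Saddle representation \and Matrix games \and Semidifferentiability \and Arf rings}
\subclass{49J52 \and 91A05 \and 14P10}
\end{abstract}

\section{Introduction}

Directional derivatives of nonsmooth functions are positively homogeneous (p.h.), and to work with them one expresses them through linear functions. Gorokhovik and Trafimovich \cite{GT} proved that every continuous p.h. function on $\R^n$ is both the inf-sup and the sup-inf of one two-index family of linear functions. They asked for small index sets, and showed that finite ones give exactly the piecewise linear functions. A finite family describes much more if it is used with mixed strategies, and von Neumann's theorem then supplies the saddle property. The paper asks how to recognize the functions obtained in this way. They are Lipschitz, piecewise rational \cite{SS} and directionally differentiable \cite{Mills}, but these properties are not sufficient (Remark~\ref{r1}).

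We show that for $n\le4$ the missing condition is directional differentiability, imposed again on the difference quotients, on their difference quotients, and so on. Equivalently, it suffices to represent the function along each arc separately, with no bound on the size of the matrices (Theorem~\ref{th3}). The dimension is sharp (Theorem~\ref{th4}). In all dimensions we also control the linear functions that are used (Theorem~\ref{th1}). For at most five states and positive transition probabilities, this gives a counterpart with finitely many actions to the description of payment-free Shapley operators by Akian, Gaubert and Hochart \cite{AGH}, who use infinite action sets.

The closest earlier results are algebraic. The ring operation behind our proofs is due to Arf \cite{Arf}. Its relation to tensor products was found by Lipman \cite{Lip} in dimension one; see \cite{Cel} for later work. Tests along arcs or curves are known for analyticity after blowing up \cite{BM90} and for hereditary rationality \cite{KKK}. Unlike ours, they hold in every dimension. The division into cases in Proposition~\ref{pr2} is in the spirit of Shannon's study of infinite sequences of quadratic transforms \cite{Sha}.

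\section{Preliminaries}

For a finite real matrix $A=(A_{is})$, $i\in I$, $s\in S$, put
$$
\val A=\min_u\max_v u^TAv=\max_v\min_u u^TAv,
$$
where $u$ and $v$ range over probability vectors. Optimal $u,v$ exist over every ordered field \cite{Weyl}. A \textit{finite mixed saddle representation} of $p:\R^n\to\R$ is a finite family of vectors $a_{is}\in\R^n$ such that
\begin{equation}\label{e1}
p(x)=\val\,(\langle a_{is},x\rangle)\quad\forall\,x\in\R^n.
\end{equation}
The vectors $\sum u_iv_sa_{is}$, indexed by $(u,v)$, then form a saddle representation in the sense of \cite{GT}.

A continuous function $f$ is \textit{piecewise rational} if, for some nonzero polynomial $b$, the product $bf$ is a polynomial on each connected component of $\{b\ne0\}$. Every function \eqref{e1} is piecewise rational \cite{SS}. We use the basic facts of semialgebraic geometry \cite{BCR} without comment.

For a function $F$ on an open subset of $\R^m$ and a point $a$ of this set put
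$$
\Delta_aF(t,d)=\frac{F(a+|t|d)-F(a)}{|t|},\qquad t\ne0,\quad d\in\R^m.
$$
A continuous $F$ is semidifferentiable at $a$ \cite{RW} when $\Delta_aF$ extends continuously to $t=0$. We say that $F$ is \textit{of class $0$} if it is continuous, and \textit{of class $k+1$} if moreover every $\Delta_aF$ extends to a function of $(t,d)$ of class $k$. A function of class $k$ for all $k$ is called \textit{hereditarily semidifferentiable}.

For a vector space $E$ of functions or germs, let $\GG(E)$ be the set of values of finite matrices with entries in $E$.

\begin{lemma}\label{l1}
$(i)$ If $f_{is}=\val B^{is}$, then $\val(f_{is})$ is the value of a matrix each of whose entries is an entry of some $B^{is}$.

$(ii)$ $\GG(E)$ is a vector lattice. If $f,g,h\in\GG(E)$, $h>0$, and $f/h$, $g/h$ are bounded, then $fg/h\in\GG(E)$.
\end{lemma}

\begin{proof}
For $(i)$ take the normal form of the game in which $i,s$ are chosen and revealed and then $B^{is}$ is played. Maxima and minima are special cases. Further, $\val A+\val B=\val(A_{is}+B_{jr})$ and $-\val A=\val(-A^T)$. Finally,
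\begin{equation}\label{e2}
\frac{fg}{h}=\val\begin{pmatrix}0&f\\ g&f+g-h\end{pmatrix}\qquad\text{if }0\le f,g\le h,
\end{equation}
and the general case follows by scaling $h$ and taking positive and negative parts. \qed
\end{proof}

A matrix $N$ of functions, with rows and columns numbered from $0$, \textit{presents} $f$ on a set $D$ if there are bounded vector functions $u,v$ on $D$ with
$$
u_0=v_0=1,\qquad Nv=fe_0,\qquad N^Tu=fe_0 .
$$
On a set where chosen optimal strategies of $A$ have fixed supports, $\val A$ is presented by a matrix of linear combinations of the entries of $A$. Indeed, restrict $A$ to the supports, subtract the first row from the other rows and the first column from the other columns, and use complementary slackness. If $N$ presents $f$ on $D$, then
\begin{equation}\label{e3}
f(x)-f(x')=u(x')^T\bigl(N(x)-N(x')\bigr)v(x)\quad\forall\,x,x'\in D.
\end{equation}
Call $N_{ij}$ \textit{inner} if $i,j\ge1$. All entries of $N-fe_0e_0^T$ are combinations of inner entries with bounded coefficients. If an inner entry $N_{ij}$ does not vanish, the Schur complement $(N_{kl}-N_{kj}N_{il}/N_{ij})_{k\ne i,\,l\ne j}$ again presents $f$.

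Let $V\supset\R$ be a valuation ring with residue field $\R$. We write $f\preceq g$ if $f\in gV$, $f\prec g$ if $f/g$ lies in the maximal ideal, and $f\sim g$ if $f/g$ is a unit. An \textit{Arf ring} is a real subspace $E\ni1$ of $V$ such that
\begin{equation}\label{e4}
f,g,h\in E,\quad f,g\preceq h\ne0\quad\Longrightarrow\quad fg/h\in E .
\end{equation}
It is a ring, and it contains $1/h$ if $h\in E$ and $h\sim1$. For $0\ne h\in E$ the set $E_h=\{g/h:g\in E,\ g\preceq h\}$ is an Arf ring, and $E\subset E_{h'}\subset E_h$ if $h\preceq h'\in E$.

\begin{lemma}\label{l2}
Let $E$ be an Arf ring and $f\in V$.

$(i)$ If $t\in E$ and $t\prec1$, then $\R+tE$ is an Arf ring.

$(ii)$ If $f$ is presented by a matrix over $E$, with $u,v$ over $V$, then $f\in E$.

$(iii)$ If $f\otimes1=1\otimes f$ in $V\otimes_EV$, then $f\in E$.
\end{lemma}

\begin{proof}
$(i)$ Property \eqref{e4} is clear for $h\in tE$. For $h\sim1$ apply the identity
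\begin{equation}\label{e5}
\frac{fg}h-\frac{\bar f\bar g}{\bar h}=(f-\bar f)\frac gh+(g-\bar g)\frac{\bar f}h-(h-\bar h)\frac{\bar f\bar g}{h\bar h}
\end{equation}
to the residues $\bar f,\bar g,\bar h$. $(ii)$ The Schur complement of a largest inner entry has entries in $E$. When all inner entries vanish, $f=N_{00}$. $(iii)$ By Mazet's theorem \cite{Maz}, $f=y^TMz$ with $y,z$ over $V$ and $M$, $y^TM$, $Mz$ over $E$. Apply $(ii)$ to $\left(\begin{smallmatrix}0&y^TM\\ Mz&-M\end{smallmatrix}\right)$. \qed
\end{proof}

Let $q$ be a real point of a smooth variety over $\R$, with regular parameters $y_1,\dots,y_n$. The germ $Q$ at $q$ of $\{y_1>0,\dots,y_k>0\}$, $k\ge0$, is a \textit{corner}, and $y_1,\dots,y_k$ are its \textit{boundary parameters}. We write $\OO_Q$ and $\mm_Q$ for the local ring at $q$ and its maximal ideal. By a \textit{monomial} we mean a unit times a product of parameters. A rational function is unbounded near a general point of a hypersurface along which it has a pole. Hence:

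\smallskip\noindent
(T) \textit{a quotient of a regular function by a monomial is regular if it is bounded on an orthant of the parameters.}
\smallskip

Let $z$ be a nonempty subfamily of the parameters. A \textit{direction} is a limit $\xi$ of $z/\|z\|_\infty$ at $q$ along $Q$. Choose $l$ with $|\xi_l|=1$ and call $t=\xi_lz_l$ the \textit{pivot}. The points of $Q$ near $q$ with $z/\|z\|_\infty$ near $\xi$ form a corner $Q_\xi$ on the blow-up of $\{z=0\}$. Its parameters are $t$, the functions $z_j/t-\xi_j$ for $j\ne l$, and the parameters outside $z$. Hironaka's resolution of an ideal marked with multiplicity one, with the boundary as the normal crossings divisor, reads locally as follows.

\begin{proposition}{\rm\cite[Theorem 1.3]{BM08}}\label{pr1}
One can assign a depth in $\{0,1,\dots\}$ to every pair of a corner $Q$ and a nonzero ideal $\mathfrak a\subset\OO_Q$ with the following property. If $\mathfrak a\ne\OO_Q$, then for a suitable choice of parameters and of $z$ we have $\mathfrak a\subset(z)$, and all ideals $t^{-1}\mathfrak a\OO_{Q_\xi}$ have smaller depth.
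\end{proposition}

The local ring obtained by blowing up the maximal ideal and localizing at the centre of a given valuation is the \textit{quadratic transform}. In dimension two, successive quadratic transforms make any nonzero element a monomial, and their union is the valuation ring \cite{Abh}.

An \textit{arc} is the germ of an analytic semialgebraic map $\gamma(\theta)$, $\theta\ge0$. It \textit{ends} at $\gamma(0)$, and it \textit{lies} in a set if it does so for $\theta>0$. Let $E(\gamma)$ be the smallest $\theta$-adically closed Arf ring in $\R[[\theta]]$ containing the coordinates of $\gamma$. It does not depend on the analytic coordinates used. A continuous semialgebraic function $F$ is \textit{admissible along} $\gamma$ if $F\circ\gamma\in E(\gamma)$, and \textit{admissible} if this holds for all arcs. Admissibility is preserved by composition with analytic semialgebraic maps.

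\begin{lemma}\label{l3}
Let $F$ be continuous and semialgebraic.

$(i)$ If $F$ is defined on a corner and is admissible along all arcs which end at $q$ and lie in a given dense open semialgebraic subset, then $F$ is Lipschitz near $q$.

$(ii)$ On an open subset of $\R^m$, $F$ is admissible if and only if it is hereditarily semidifferentiable.
\end{lemma}

\begin{proof}
$(i)$ Otherwise curve selection gives such an arc $\gamma$, lying where $F$ is analytic, on which some $\partial_jF$ is a Laurent series of negative order. For large odd $N$ put $\tilde\gamma(\theta)=\gamma(\theta^2)+\theta^Ne_j$. By Taylor's formula $F\circ\tilde\gamma$ has a term of odd order less than $N$. But $E(\tilde\gamma)\subset\R[[\theta^2]]+\theta^{N-1}\R[[\theta]]$ by repeated use of Lemma~\ref{l2}$(i)$.

$(ii)$ Let $F$ be admissible along the arcs lying in a dense open semialgebraic set. By $(i)$ it is locally Lipschitz. Being semialgebraic, it has directional derivatives, so $\Delta_aF$ extends continuously. By Lemma~\ref{l2}$(i)$, $\Delta_aF$ is again admissible along the arcs lying in a dense open semialgebraic set. By induction $F$ is of every class.

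Conversely, let $\gamma$ be a nonconstant arc ending at $a$. Put $t=\|\gamma-a\|_\infty$ and $\gamma'=(t,(\gamma-a)/t)$. Then $F\circ\gamma=F(a)+t\,(\Delta_aF)\circ\gamma'$ and $tE(\gamma')\subset E(\gamma)$. Iterating, we approximate $F\circ\gamma$ to any order by elements of $E(\gamma)$. \qed
\end{proof}

\section{Main results}

For a Lipschitz function $f$ we denote by $\partial f(q)$ its Clarke subdifferential, the convex hull of the limits of its differentials at $q$.

\begin{theorem}\label{th1}
Let a continuous p.h. function $p:\R^n\to\R$ coincide at each point with one of finitely many functions of the form \eqref{e1}. Then $p$ is Lipschitz, and for every open convex set $U\supset\partial p(0)$ it has a representation \eqref{e1} with all $a_{is}\in U$.
\end{theorem}

\begin{proof}
Let $f$ be continuous on a corner $Q$, and let $Q$ be covered by finitely many sets $D_j$ on which $f$ is presented by matrices $N_j$ over $\OO_Q$. By \eqref{e3}, $f$ is Lipschitz on each $D_j$. It is then Lipschitz on $Q$: along a segment, pass repeatedly to the last point of the closure of the current set. Call a \textit{$U$-value} the value of a matrix over $\mm_Q$ whose entries have their differentials at $q$ in $U$. We claim:

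\smallskip\noindent
$(*)$ $f-f(q)$ is a $U$-value for every open convex $U\supset\partial f(q)$.
\smallskip

\noindent
The theorem follows by taking $f=p$, $q=0$, and letting $\lambda\downarrow0$ in $p(x)=p(\lambda x)/\lambda$.

We use induction on the total number of rows of the $N_j$. Subtracting a regular function from $f$ and from all $(N_j)_{00}$, we may assume $(N_1)_{00}=0$. Let $\mathfrak a$ be the ideal generated by all entries. If $\mathfrak a=0$, then $f=0$. Otherwise we use a second induction on its depth.

Let $\mathfrak a=\OO_Q$. If $q$ is not in the closure of some $D_j$, we discard that set. If an inner entry is nonzero at $q$, we pass to its Schur complement. In both cases the number of rows decreases. One of these cases must occur, for otherwise $N_j(q)=f(q)e_0e_0^T$ for all $j$, and $f(q)=(N_1)_{00}(q)=0$.

Let $\mathfrak a\ne\OO_Q$, and take $z$ from Proposition~\ref{pr1}. The matrices $N_j/t$ present $f/t$ on $Q_\xi$, so $(*)$ holds for $f/t$. Let $F(\xi)$ be the limit of $f/t$ along $Q_\xi$.

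\textit{Step 1: $f$ coincides with a $U$-value on $Q_\xi$.} By Lemma~\ref{l1}, the bounded germs $\varphi$ on $Q_\xi$ with $t\varphi\in\GG(\mm_Q)$ form an algebra. It contains $\OO_Q$, $z/t$, and the inverses of its elements with nonzero limit. Hence it contains $\OO_{Q_\xi}$. Let $\psi,\chi$ be positive or negative parts of elements of $\mm_{Q_\xi}$. Formula \eqref{e2}, applied to $\varepsilon t\psi$, $\varepsilon t\chi$, $\varepsilon^2t$, writes $t\psi\chi$ on $Q_\xi$ as the value of a matrix over $\mm_Q$ with differentials $O(\varepsilon)$.

For $\varphi\in\OO_{Q_\xi}$, the first order expansion of $\varphi$ writes $t\varphi$ as the sum of a linear form $\ell_\varphi(z)$, an element of $\mm_Q^2$, and terms $\pm t\psi\chi$. So $t\varphi$ coincides on $Q_\xi$ with a $U$-value if $\ell_\varphi\in U$. The form $\ell_\varphi$ is the limit of $\varphi\,dt+t\,d\varphi$. When $\varphi$ has limit $F(\xi)$, it is an affine function $T$ of the limit of $d\varphi$ in the parameters of $Q_\xi$. The same formula shows that $T$ maps the Clarke subdifferential of $f/t$ into $\partial f(q)$. Apply $(*)$ to $f/t$ and $T^{-1}(U)$, multiply by $t$, and use Lemma~\ref{l1}$(i)$.

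\textit{Step 2: for all directions $\xi,\eta$ there is a $U$-value $g_{\xi\eta}$ with $g_{\xi\eta}\ge f$ on $Q_\xi$ and $g_{\xi\eta}\le f$ on $Q_\eta$.} For $\xi=\eta$ this is Step 1, so let $\xi\ne\eta$. By \eqref{e3}, for fixed $z$ the function $f$ has Lipschitz constant $O(\|z\|)$. Hence $\partial f(q)$ consists of linear forms in $z$. The mean value inequality gives
$$
\lambda F(\xi)-(1-\lambda)F(\eta)\le\max_{c\in\partial f(q)}\langle c,\lambda\xi-(1-\lambda)\eta\rangle\quad\forall\,\lambda\in[0,1].
$$
By the minimax theorem, some $c\in\partial f(q)$ has $\langle c,\xi\rangle\ge F(\xi)$ and $\langle c,\eta\rangle\le F(\eta)$. As $\xi$ and $\eta$ are not positively proportional, a small change of $c$ within $U$ makes both inequalities strict. Take $g_{\xi\eta}=\langle c,z\rangle$.

The set of directions is compact. So for each $\xi$ the minimum $g_\xi$ of finitely many $g_{\xi\eta}$ satisfies $g_\xi\le f$ on $Q$, with equality on $Q_\xi$. The maximum of finitely many $g_\xi$ equals $f$. \qed
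\end{proof}

We say that $p$ is \textit{representable along arcs} if for every arc $\gamma$ some finite family, depending on $\gamma$, satisfies \eqref{e1} at $x=\gamma(\theta)$ for all small $\theta$.

\begin{theorem}\label{th2}
A piecewise rational p.h. function on $\R^n$ which is representable along arcs is hereditarily semidifferentiable. In particular, so is every function \eqref{e1}.
\end{theorem}

\begin{proof}
Along an arc, take optimal strategies over the ordered field of convergent Laurent series. They are bounded, so Lemma~\ref{l2}$(ii)$ gives $p\circ\gamma\in E(\gamma)$. Apply Lemma~\ref{l3}$(ii)$. \qed
\end{proof}

\begin{remark}\label{r1}
On $\R^3$ let $p=x_2^5/(x_2^4+w^4)$, where $w=|x_1|^{3/2}\|x\|_2^{-1/2}$. This function is rational, and it is Lipschitz as a composition of Lipschitz functions. But $p(t,td,1)/t=d^5/(d^4+t^2+O(t^4))$ is not semidifferentiable at $(0,0)$. So $p$ has no representation \eqref{e1}.
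\end{remark}

For the converse of Theorem~\ref{th2} we fix the following setting. The function $f$ is piecewise rational and admissible near $0\in\R^d$, and $b$ is a polynomial as in the definition of piecewise rationality. The field $K=\R(x_1,\dots,x_d)$ has an ordering $\alpha$ in which all $x_j$ are infinitesimal. Its bounded elements form a valuation ring $V$, and $R$ is the Arf ring generated by the $x_j$. A set \textit{belongs to} $\alpha$ if it contains the set where finitely many given $\alpha$-positive polynomials are positive. On such a set $f$ is rational, so we may regard $f$ as an element of $V$. We shall prove that $f\in R$ when $d\le3$. The two difficult cases come first.

\begin{lemma}\label{l4}
Let $d=3$, $K_0=\R(x_1,x_2)$ and $z=x_3$. Suppose that $W=V\cap K_0$ has rank one and is not discrete. Then $f$ lies in every Arf ring $B$ containing $W$ and $z$.
\end{lemma}

\begin{proof}
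Let $\mathbf R$ be the real closure of $K_0$ inside that of $K$, and $\mathbf C=\mathbf R(\sqrt{-1})$. Let $\|\cdot\|$ be the non-Archimedean absolute value of $W$. Its values are dense. Extend it to $\mathbf C(z)$ by $\|g\|=\inf\{\|m\|:m\in K_0,\ g\preceq m\}\in[0,\infty]$. Let $\Sigma$ be the group of isometric automorphisms of $\mathbf C/K_0$. Its fixed field is the henselization, in which $K_0$ is dense. Write $\|\cdot\|_{c,\rho}$ for the multiplicative Gauss norm, $\|\sum a_j(z-c)^j\|_{c,\rho}=\max\|a_j\|\rho^j$.

We shall average conjugates, as in \cite{Ax}. For $c\in\mathbf R$ and $\delta\ge0$ let $c_\delta$ be the mean of the conjugates $\sigma c$, $\sigma\in\Sigma$, with $\|\sigma c-c\|\le\delta$. Then $\|c_\delta-c\|\le\delta$, and $c_\delta$ is fixed by all these $\sigma$. In particular $c_\delta\in\mathbf R$.

\textit{Step 1. Let $g=a_1/a_2\in V$ with coprime $a_1,a_2\in K_0[z]$. Then $g\in B$ if there are $c,w\in\mathbf R$ and $\rho>0$ such that}
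\begin{equation}\label{e6}
\begin{gathered}
\|z-c\|\le\rho,\qquad\|a_2\|=\|a_2\|_{c,\rho},\qquad\|g-w\|_{c,\rho}<\rho,\\
\|w-\sigma w\|<\max(\rho,\|c-\sigma c\|)\quad\forall\,\sigma\in\Sigma .
\end{gathered}
\end{equation}
Consider the polynomial
$$
H(Z,Z')=a_2(Z)a_2(Z')\,\frac{g(Z)-g(Z')}{Z-Z'} .
$$
In the Gauss norm with centre $(c,\sigma c)$ and radii $(\rho,\rho)$, the polynomial $Z-Z'$ has norm $\max(\rho,\|c-\sigma c\|)$. By \eqref{e6}, $H$ therefore has norm less than $\|a_2\|^2$.

The maximum of these finitely many Gauss norms is the tensor norm of $\|\cdot\|_{c,\rho}$ on $K_0[Z]\otimes_{K_0}K_0[Z']$. To see this, we may replace $K_0$ by its completion, and then enlarge both factors to polynomials over a finite Galois extension $L\ni c$. This does not change the tensor norm \cite[\S17]{Sch}. Since the residue characteristic is zero, $L$ can be generated by $\sqrt{-1}$ and radicals with independent values modulo $\|K_0^\times\|$. The idempotents of $L\otimes L$ are then products of means $k^{-1}\sum_j\omega^jr^j\otimes r^{-j}$, where $r^k$ lies in the base field and $\omega^k=1$. They have norm one, so $L\otimes L\to\prod_\sigma L$ is an isometry, which gives the assertion.

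Hence $H=\sum P_j(Z)P'_j(Z')$ over $K_0$ with $\|P_j\|_{c,\rho}\|P'_j\|_{c,\rho}<\|a_2\|^2$. By density of the values we can rescale so that each factor is less than $\|a_2\|$. Then $P_j/a_2$ and $P'_j/a_2$ lie in $V$. As $V$ is flat over $W$, it follows that $g\otimes1-1\otimes g$ is a multiple of $z\otimes1-1\otimes z$ in $V\otimes_WV$. Lemma~\ref{l2}$(iii)$ gives $g\in B$.

\textit{Step 2.} Fix an infinitesimal $c_0\in W$. For infinitesimal $\zeta\in\mathbf R$ put
$$
\varphi(\zeta)=f(x_1,x_2,c_0+\zeta)-f(x_1,x_2,c_0).
$$
This function has a real Lipschitz constant. It is piecewise rational over $K_0$, so $\varphi(\zeta)\in K_0(\zeta)$. \textit{Let $r\in\mathbf R$, $r\prec1$ and $\|r\|\notin\|K_0\|$. Then there is $\lambda\in\R$ such that}
\begin{equation}\label{e7}
\varphi(\zeta)/\zeta-\lambda\prec1,\qquad\varphi'(\zeta)-\lambda\prec1
\end{equation}
\textit{for all $\zeta\sim r$ with $\zeta/r>0$, the second relation holding wherever $\varphi'$ exists.}

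By the mean value theorem it suffices to prove $\varphi'(\zeta)-\varphi(\zeta)/\zeta\prec1$. Suppose that this fails for some $\zeta$. Write $\zeta^k\sim m\in W$, and regard $\zeta$ as a semialgebraic function of $(x_1,x_2)$. On a plane set $D$ belonging to $\alpha|_{K_0}$, the functions $|\zeta^k/m|$ and $|\varphi'(\zeta)-\varphi(\zeta)/\zeta|$ lie between positive constants. After quadratic transforms of the plane, $c_0$ is regular, $D$ contains a corner $\{y_1,y_2>0\}$, and $m$ is a monomial. Its exponents are not both divisible by $k$; say that of $y_1$ is not. On the arc $y_1=\theta$, $y_2=\theta^k$, the order of $\zeta$ then lies strictly between two integers $j$ and $j+1$.

Over this arc $\varphi$ becomes an admissible function $\Phi(\theta,\zeta)$ with $\Phi(\theta,0)=0$. Take $j$ difference quotients with pivot $\theta$, and one more with pivot $|\zeta|/\theta^j$. By Lemma~\ref{l3}, $\Phi/\zeta$ is a Lipschitz function of $\zeta/\theta^j$ and $\theta^{j+1}/\zeta$ on a quadrant at the origin. Hence $\zeta\partial_\zeta(\Phi/\zeta)$ tends to zero along our arc, a contradiction.

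\textit{Step 3.} Let $\rho_0$ and $\rho_*$ be the infima of $\|z-c\|$ over $c\in W$ and over $c\in\mathbf R$. The latter is also the infimum over $\mathbf C$. There are two alternatives.

(G) If $\rho_*$ is positive and attained at $c$, then $\|\cdot\|=\|\cdot\|_{c,\rho_*}$, as one checks on linear factors.

(N) Otherwise, let $g\in V$ satisfy $g'\prec1$, where $g'=dg/dz$. Then the first line of \eqref{e6} holds with $w=g(c)$ whenever $\rho>\rho_*$ is close to $\rho_*$ and $\|z-c\|\le\rho$. Indeed, if $\rho_*>0$, these discs avoid any given finite subset of $\mathbf C$. If $\rho_*=0$, they shrink to a point which is not a pole of $g$. In both cases the disc contains no zero of $a_2$, and $\|g'\|_{c,\rho}<1$.

Suppose first that $\rho_0=0$, or that $\|z-c\|>\rho_0$ for all $c\in\mathbf R$. Let $\lambda$ be the residue of $\partial_zf$. Then (N) applies to $g=f-\lambda z$ with $c\in W$, and Step 1 gives $f\in B$.

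In the remaining case, averaging shows that $\rho_0>0$ is attained at an infinitesimal $c_0\in W$. Replace $z$ by $z-c_0$ and $f$ by $\varphi(z)$. Then $\|z\|=\rho_0$ and $f\preceq z$.

Let $\rho_*=\rho_0$. By (G) and Step 1 with $c=w=0$, it suffices to find $g_0\in B$ with $\|f-g_0\|<\rho_0$. If $\rho_0\notin\|\mathbf R\|$, then $\|f/z-\lambda\|<1$ for a real $\lambda$, and we take $g_0=\lambda z$. If $\rho_0=\|r\|$ with $r\in\mathbf R$, $z/r>0$, then $\|f/z-\psi(z/r)\|<1$ for a real rational function $\psi$. When $r$ can be chosen in $W$, the ring $B_z$ contains $z/r$ or $r/z$, whichever is bounded, so $g_0=z\psi(z/r)\in B$. Otherwise $\psi$ is constant by \eqref{e7}, because the rational piece of $\varphi$ at $z$ is valid at $ry$ for an interval of reals $y$. Again $g_0=\lambda z$ works.

Finally let $\rho_*<\rho_0$. Take $r\in\mathbf R$ with $\|z-r\|<\rho_0$. Then $\|r\|=\rho_0\notin\|K_0\|$, since otherwise an element of $W$ would be closer to $z$ than $\rho_0$. Put $g(\zeta)=\varphi(\zeta)-\lambda\zeta$ with $\lambda$ from \eqref{e7}. Taking suprema in $\mathbf R$, we find $\varepsilon<1$ such that $\|g(\zeta)\|\le\varepsilon\rho_0$ and $\|g(\zeta)-g(\zeta')\|\le\varepsilon\|\zeta-\zeta'\|$ between $r/2$ and $2r$. These bounds also hold at $z$. By (G) or (N), the first line of \eqref{e6} holds with some $\rho<\rho_0$ and $w=g(c)$.

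For the second line let $\delta=\|c-\sigma c\|\le\rho_0$. If $\delta=\rho_0$, then $\|w-\sigma w\|\le\|w\|\le\varepsilon\delta$. If $\delta<\rho_0$, then $w$ is within $\varepsilon\delta$ of $g(c_\delta)\in K_0(c_\delta)$, which is fixed by $\sigma$. In both cases \eqref{e6} holds. \qed
\end{proof}

\begin{lemma}\label{l5}
Let $d=3$, and let $\pi,y,\tau_0$ be regular parameters at the origin with $y,\tau_0\prec\pi^N$ for all $N$. Then $f\in R$.
\end{lemma}

\begin{proof}
Call an element \textit{flat} if it is $\prec\pi^N$ for all $N$. The flat elements form the maximal ideal of the valuation ring $V_1=V[1/\pi]$. After a linear change of parameters, $\pi,\tau_0>0$ and $y\prec\tau_0$. A finite limit of a rational function along a smooth hypersurface is rational. Using this twice, we see that $f$ is rational, hence regular, on the half-branch $\{y=\tau_0=0,\ \pi>0\}$. Subtracting a regular function, we may assume that $f$ vanishes there.

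A \textit{stage} consists of a corner $Q$ belonging to $\alpha$, with parameters $u,v,\tau$, a function $F$ on $Q$, and an Arf ring $B$, with the following properties.
\begin{itemize}
\item[(a)] $\tau$ is a flat boundary parameter. The function $\pi$ is a monomial in which exactly the other boundary parameters occur, and $\tau_0/\tau$ is a monomial in these.
\item[(b)] $F=(f-g)/h$ with $g\in\OO_Q$ and $h$ a monomial in the boundary parameters. The ring $B$ contains $\OO_Q$ and all $\tau/\pi^N$, and $F\in B$ implies $f\in R$.
\item[(c)] $F$ is admissible along all arcs in $Q$ which end near $q$ and on which $\pi$ is constant.
\item[(d)] For all large $N$, $F$ is admissible along all arcs in $Q$ which end at $q$ and on which $\tau_0=\pi^N$.
\end{itemize}
The first stage is $(u,v,\tau)=(\pi,y/\tau_0,\tau_0)$, $F=f/\tau_0$, $B=R_{\tau_0}$. Here (c) follows from Lemma~\ref{l2}$(i)$. For (d), let $E=E(\gamma)$ be formed in the new parameters. The same lemma gives
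\begin{equation}\label{e8}
f\circ\gamma\in\R+\R u+\dots+\R u^{N-1}+u^NE,
\end{equation}
and $f=O(\tau_0)$ because $f$ is Lipschitz. So $F\circ\gamma\in E$.

\textit{Rescaling.} Replacing $\tau$ by $\tau/\pi^M$ gives another stage. Use analytic semialgebraic coordinates in which $\pi$ is a pure product of powers of $u$ and $v$. By (c) and Lemma~\ref{l3}$(i)$, $\partial_\tau F$ is bounded on each slice $\{\pi=\mathrm{const}\}$ of a small closed box. The bound is semialgebraic, hence at most $\pi^{-M}$. After rescaling we thus have
\begin{equation}\label{e9}
|F(u,v,\tau)-F_0(u,v)|\le\tau,
\end{equation}
where $F_0$ is the limit of $F$ on $\{\tau=0\}$. An arc in the $(u,v)$-corner ending at $q$ lifts to an arc with $\tau_0=\pi^N$, on which $\tau$ is an analytic function of $u,v$. Letting $N\to\infty$ in (d) and \eqref{e9}, we see that $F_0$ is admissible along the arc. So $F_0$ is Lipschitz, and $F$ is bounded and has a limit $F(q)$. We rescale in this way at every stage.

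\textit{Blowing up points.} Blow up $q$ and follow $\alpha$. The pivot $t$ is $\pm u$ or $\pm v$. By Lemma~\ref{l2}$(i)$, the function $(F-F(q))/t$ and the ring $B_t$ give a new stage. Write $b=\tau^jb^*$, where $\tau$ does not divide $b^*$. After finitely many such steps the restriction of $b^*$ to $\{\tau=0\}$ is a monomial in suitable parameters of $Q$. Suppose it involves a parameter $v$ that is not a boundary parameter. If $v$ is not flat, finitely many further steps separate $\{v=0\}$ from the centre. Once only boundary parameters occur, rescaling makes $b$ a monomial, and $F\in\OO_Q\subset B$ by (T).

There remains the case where $v$ is flat and $\pi$ is a monomial in $u$. The centre of $V_1$ is then the curve $Y=\{v=\tau=0\}$. Suppose that $b\tau$ is a monomial in the two-dimensional local ring of $Y$. Then the factor of $b^*$ through $Y$ restricts on $\{\tau=0\}$ to a unit times $u^lv$, and after rescaling it is $u^l$ times a parameter. So $b$ is a monomial at $q$, and (T) applies again.

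\textit{Blowing up curves.} Otherwise subtract a regular function so that $F$ vanishes on $Y$. By \eqref{e9}, $F=O(|v|+\tau)$. If $\tau/v$ is not flat, rescale so that $v\prec\tau$, and replace $v,F,B$ by $v/\tau,F/\tau,B_\tau$. This is a stage by the argument used for the first one; in (d), $\tau$ is a unit times a power of $u$, so \eqref{e8} applies. The local ring at the centre of $V_1$ is replaced by its quadratic transform, whereas the other operations leave it unchanged. Hence after finitely many repetitions either the proof ends as above, or $\tau/v$ is flat.

Let $\tau/v$ be flat, say with $v>0$. Blow up $Y$ with pivot $v$. Let $(\OO_1,\nn_1)$ be the local ring of the curve $Y_1=\{v=\tau/v=0\}$. The ring $B_v$ contains $v/\pi^N$ and $\tau/(v\pi^N)$ for all $N$, and so it contains $\nn_1$. On each slice we have blown up a point, so $F/v$ is admissible and Lipschitz there. Its limit on $Y_1$ is $\lim_{v\downarrow0}F_0/v$. This is rational and bounded, hence regular. Subtract a regular extension of it, and call the result $F_1$. It remains to prove $F_1\in B_v$.

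Let $(\OO_j,\nn_j)$ be the successive quadratic transforms along $V_1$, with pivots $t_j$. As long as $\OO_j$ is two-dimensional, it is the local ring of a curve on which $\alpha$ selects a real half-branch. For small $\pi$ the slices are transversal to it. Suppose that $F_j$ is admissible on the slices and vanishes on this half-branch. Then $F_j/t_j$ is admissible on the blown-up slices and lies in $V_1$. If $\OO_{j+1}$ is one-dimensional, it equals $V_1$ and contains $F_j/t_j$. Otherwise the limit of $F_j/t_j$ on the next half-branch is rational, so $F_j/t_j=a_{j+1}+F_{j+1}$ with $a_{j+1}\in\OO_{j+1}$ and $F_{j+1}$ as before. When $b$ and the pivots have become monomials, (T) applied along the half-branch ends the process. Thus $F_1$ is a finite sum
$$
F_1=\sum_jt_1\cdots t_j\,a_{j+1},\qquad a_{j+1}\in\OO_{j+1}.
$$

We claim that an Arf ring $C$ containing $\pi$ and $\nn_j$ contains $t_j\OO_{j+1}$. Then $C_{t_j}\supset\nn_{j+1}$, and $F_1\in B_v$ follows by induction. Let $E$ be the Arf ring generated by $V\cap t_j^{-1}\nn_j$. Since $\nn_j=\pi^{-N}\nn_j$, we have $(t_j/\pi^N)E\subset C$ for all $N$. The ring $E[1/\pi]$ contains $t_j^{-1}\nn_j$, and by \eqref{e4} it contains the inverses of its non-flat elements. So it contains $\OO_{j+1}$, and the claim follows. \qed
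\end{proof}

\begin{proposition}\label{pr2}
If $d\le3$, then $f\in R$.
\end{proposition}

\begin{proof}
Blow up the origin and follow $\alpha$, with pivot $t$. The new parameters generate $K$ and lie in $R_t$. The function $(f-f(0))/t$, extended evenly in $t$, is a restriction of $\Delta_0f$. It is piecewise rational, and admissible by Lemma~\ref{l3}. It suffices to prove the assertion for it, so we may repeat this step at will. If $b$ and the pivots become monomials in a common system of parameters, (T) finishes the proof. This always happens for $d\le2$.

Let $d=3$. We may assume that the strict transform of $b$ passes through all centres. Its order is eventually a constant $e$. By maximal contact \cite[Corollary 3.6]{BM08}, a derivative $z$ of order $e-1$ of such a strict transform is a parameter whose strict transforms pass through all later centres. Start again from that step, with the current function as $f$, a new $b$, and linear coordinates in which $\partial_3z(0)\ne0$.

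All later pivots can now be taken from the first two parameters. These undergo the quadratic transforms $\OO'_k$ of the plane along $W=V\cap\R(x_1,x_2)$, and $W=\bigcup\OO'_k$. Let $h_k$ be the product of the first $k$ pivots, and put
$$
J=\{g\in V:g\preceq h_k\ \ \forall\,k\}.
$$
Then $z\in J$, $h_k\in R$ and $R_{h_k}\supset\OO'_k$. In particular $R\cap J$ is a $W$-module.

\textit{Case 1: $W\cap J=0$.} Write $b=z^jb_0$, where $z$ does not divide $b_0$. The ideal $(z,b_0)$ contains a nonzero polynomial in $x_1,x_2$, so $b_0\notin J$. Hence the strict transform of $b_0$ eventually misses the centre, and (T) applies.

\textit{Case 2: $W$ has rank two.} Make a nonzero element of its height one prime a monomial. For large $k$ this gives parameters $\pi,\tau_0$ of $\OO'_k$ with $\tau_0\prec\pi^N$ for all $N$. All later pivots are $\sim\pi$, so $z/h_k\prec\pi^N$ as well. Lemma~\ref{l5} applies.

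\textit{Case 3: $W$ has rank one and $W\cap J\ne0$.} The values of the pivots have a finite sum, so $W$ is not discrete. Replace $z$ by $x_3-P(x_1,x_2)$, where $P$ is a Taylor polynomial of high order of the implicit function defined by $z=0$. Then still $z\in J$, and we take $z$ as the third coordinate. The function $f(x_1,x_2,0)$ lies in $R$ by the case $d=2$. Subtracting it, we get $f\preceq z$, so $f\in J$.

We show that $W\cap J\subset R$. No plane curve passes through all centres, since it would become smooth and the pivots would have constant value. So a nonzero $m\in W\cap J$ is, for large $k$, a monomial in the exceptional parameters of $\OO'_k$. If for some such $k$ there is only one of these, then $m/h_k\in\OO'_k$ and $m\in R$. Otherwise all late transforms have the form $(u,v)\mapsto(u,v/u)$. The element $h_kuv\in R\cap J$ is then independent of $k$, and the value of $uv$ tends to zero. Hence $m\in h_kuvW\subset R$.

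Put $B=W+(R\cap J)$, so that $B\cap J=R\cap J$. This is an Arf ring. Property \eqref{e4} is clear for $h\in J$. For $h\notin J$ use \eqref{e5}, with bars denoting the summands in $W$. The multipliers on its right side lie in $R_{h_k}$ for large $k$, and so they preserve $R\cap J$. By Lemma~\ref{l4}, $f\in B\cap J\subset R$. \qed
\end{proof}

\begin{theorem}\label{th3}
Let $n\le4$. For a p.h. function $p:\R^n\to\R$ the following statements are equivalent:
\begin{itemize}
\item[$(i)$] $p$ has a finite mixed saddle representation;
\item[$(ii)$] $p$ is piecewise rational and representable along arcs;
\item[$(iii)$] $p$ is piecewise rational and hereditarily semidifferentiable.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{th2} only $(iii)\Rightarrow(i)$ remains. Let $f$ be the restriction of $p$ to a hyperplane $x_l=\pm1$. It is piecewise rational, and admissible by Lemma~\ref{l3}. Let $\alpha$ be an ordering of the function field of this hyperplane in which the coordinates lie in $[-1,1]$. After a translation, Proposition~\ref{pr2} obtains $f$ from affine functions by finitely many linear combinations and operations \eqref{e4}. By Lemma~\ref{l1}, $f$ is the value of a matrix of affine functions on a semialgebraic set belonging to $\alpha$.

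The space of orderings is compact, so finitely many such sets have a dense union in the corresponding facet of the cube $[-1,1]^n$. By continuity and homogeneity, $p$ coincides at each point with one of finitely many functions \eqref{e1}. Apply Theorem~\ref{th1}. \qed
\end{proof}

\begin{corollary}\label{c1}
There is an algorithm which, given a piecewise rational p.h. function on $\R^n$, $n\le4$, by a first-order formula with rational coefficients, decides whether it has a finite mixed saddle representation.
\end{corollary}

\begin{proof}
For $k=1,2,\dots$ decide by Tarski's algorithm whether there is a representation of size $k\times k$, and whether the function fails to be of class $k$. By Theorem~\ref{th3} exactly one of the two searches succeeds. \qed
\end{proof}

\begin{theorem}\label{th4}
For every $n\ge5$ there is a Lipschitz piecewise rational p.h. function on $\R^n$ which is representable along arcs and hereditarily semidifferentiable, but has no finite mixed saddle representation.
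\end{theorem}

\begin{proof}
It suffices to take $n=5$. Let $P(t,x,y,z)$ be the minimum of the polynomials
\begin{gather*}
t,\quad1-t,\quad y,\quad x-y,\quad1-x,\quad z,\\
2y^4-tx^6,\quad2tx^6-y^4,\quad2z^2-t^9y^2,\quad2t^9y^2-z^2 .
\end{gather*}
On the bounded set $\Omega=\{P>0\}$ put
$$
f=\min\bigl\{P,\ \max\{0,\ t^9y^2/z-z\}\bigr\},
$$
and put $f=0$ elsewhere. Let $p(X,x_5)=x_5f(X/x_5)$ for $X\in\R^4$ and $x_5>0$, and $p=0$ for $x_5\le0$. This function is continuous and piecewise rational.

\textit{Arcs.} Take an arc lying in $\Omega$, and let $E$ be the Arf ring generated by its coordinates. By Lemma~\ref{l1} it suffices to prove $t^9y^2/z\in E$. If $t\sim1$, then $y\sim z$ and this is clear. Let $t\prec1$. Choose integers $j,k\ge0$ such that $\xi=x/t^j$ and $\eta=y/t^k$ satisfy $t\preceq\xi,\eta\preceq1$. As $y\preceq x$, the ring $E_y$ contains $t$, $\xi$, $\eta$, $t/\xi$ and $t/\eta$.

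Put $\kappa=y^2/x^3=t^l\eta^2/\xi^3$. Since $\kappa^2\sim t$, we have $-1\le l\le3$. Therefore $E_y$ contains
$$
t^4\kappa=t^{l+1}\eta^2(t/\xi)^3\qquad\text{and}\qquad t^5/\kappa=t^{3-l}\xi^3(t/\eta)^2 .
$$
So $yt^4\kappa$ and $yt^5/\kappa$ lie in $E$. Both are $\sim z$, and \eqref{e4} gives $t^9y^2/z\in E$. Thus $p$ is representable along arcs. It is hereditarily semidifferentiable and Lipschitz by Theorem~\ref{th2} and Lemma~\ref{l3}.

\textit{No representation.} Suppose that \eqref{e1} holds. Order the field $\R(\sigma,\rho,\varepsilon)$ so that the variables are positive, $\sigma\prec1$, and $\rho\prec\sigma^N$, $\varepsilon\prec\rho^N$ for all $N$. Consider the point
$$
t=\sigma^2,\qquad x=\sigma\rho^2,\qquad y=\sigma^2\rho^3,\qquad z=\sigma^9y(1-\varepsilon).
$$
There $f=t^9y^2/z-z$. Take optimal strategies $u,v$ over this field. They are bounded, so for large $M$ they are regular at the origin as functions of $\sigma$, $\rho/\sigma^M$, $\varepsilon/\rho^M$. Let primes refer to a second, independent set of variables. Complementary slackness gives the identity of rational functions
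\begin{equation}\label{e10}
f-f'=G_1(t-t')+G_2(x-x')+G_3(y-y')+G_4(z-z'),
\end{equation}
where $G=\sum u'_iv_sa_{is}$ is regular at the origin. Differentiating in $\varepsilon$ on the diagonal, we find that $G_4=\partial_zf$ there. Hence $G_4(0)=-2$.

Now substitute $\varepsilon=\varepsilon'=0$, $\sigma'=-\sigma$ and $\rho'=\iota\rho$, where $\iota^2=-1$. Then $f=f'=0$, $t'=t$, $x'=x$, $y'=-\iota y$ and $z'=\iota z$. So \eqref{e10} becomes
$$
(1+\iota)G_3+(1-\iota)\sigma^9G_4=0.
$$
Put $\rho=0$. The values of $G$ no longer depend on $\iota$, and the equations for the two choices of $\iota$ give $G_4=0$. Letting $\sigma\to0$ we get $G_4(0)=0$, a contradiction. \qed
\end{proof}

The Shapley operator of a finite payment-free stochastic game with $m$ states is a map $T:\R^m\to\R^m$ whose coordinates have the form \eqref{e1} with probability vectors $a_{is}$.

\begin{corollary}\label{c2}
Let $m\le5$. A map $T:\R^m\to\R^m$ is the Shapley operator of such a game with all transition probabilities positive if and only if each coordinate $T_k$ is p.h., piecewise rational and hereditarily semidifferentiable, and for some $\varepsilon>0$ satisfies
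$$
T_k(x+\lambda\mathbf 1)=T_k(x)+\lambda,\qquad T_k(x+h)\ge T_k(x)+\varepsilon\sum\nolimits_jh_j
$$
for all $x\in\R^m$, $\lambda\in\R$ and $h\ge0$. For $m\ge6$ these conditions are not sufficient.
\end{corollary}

\begin{proof}
Necessity follows from \eqref{e1} and Theorem~\ref{th2}. Conversely, write $T_k(x)=x_m+p(x_1-x_m,\dots,x_{m-1}-x_m)$. The inequality shows that $\partial p(0)$ lies in the open simplex $U=\{c:c_j>0,\ \sum c_j<1\}$. Apply Theorem~\ref{th3} and then Theorem~\ref{th1}. For $m\ge6$ take as $p$ a linear form from $U$ plus a small multiple of the function of Theorem~\ref{th4}. \qed
\end{proof}

\section{Conclusions}

For piecewise rational p.h. functions of at most four variables, the existence of a finite mixed saddle representation is a differentiability property. It can be tested along arcs and decided by an algorithm. In five variables the same conditions are no longer sufficient. In every dimension, an existing representation can be replaced by one whose linear functions are arbitrarily close to the Clarke subdifferential at the origin. We have not obtained a decision procedure for $n\ge5$, and Corollary~\ref{c2} does not cover games with vanishing transition probabilities.

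\end{document}
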